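# Rumor Source Detection with Multiple Observations on Bounded-Degree Networks: Comparison with the Regular Tree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang, Dong, Zhang and Tan computed the probability of finding a rumor source on the $\delta$-regular tree from $k$ independent snapshots of susceptible-infectious spreading. We ask how far this performance can be improved by replacing the tree with another network of maximum degree at most $\delta$, where $\delta\ge3$ and the snapshots have prescribed sizes. We prove that on every such network, a snapshot from one of two adjacent nodes can be simulated from the corresponding snapshot on the tree, without knowing which node is the source. Hence the tree minimizes the error for a source that is uniform on a connected set of suspects of given size, for every $k$. Among infinite networks, only the tree attains the best large-snapshot error exponent for adjacent suspects.

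For a uniformly random source in a finite $\delta$-regular network, every detector has at least one third of the tree error, and networks of high girth attain the tree error. For fixed $\delta$ and snapshots of a common size $n\ge3$, the factor one third improves to $1-O(e^{-ck})$, uniformly in $n$ and in the network. It improves to exactly one when $k$ is large in terms of $\delta$ and $n$. Whether it is always one is left open.

**Categories and Subject Descriptors:** G.2.2 [Graph Theory]: Network problems

**General Terms:** Theory, Performance

**Keywords:** Rumor spreading, multiple observations, lower bounds, comparison of experiments, error exponent

## 1. INTRODUCTION

A culprit who starts several rumors leaves several independent traces. On the $\delta$-regular tree, Wang, Dong, Zhang and Tan [1] showed how to combine them. The maximum likelihood (ML) detector is the union rumor center. With $k$ large snapshots it succeeds with an explicit probability $\phi_k(\delta)$, which tends to one exponentially fast in $k$. They proposed exact detectability on general graphs as a next step.

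In this paper, we ask whether their formula also limits what is possible on other networks. Cycles might hurt, because they make different histories produce the same snapshot. They might also help, because they reduce the number of nodes that compete with the source. The likelihood formula for trees no longer applies. Nor can one simply project a spreading from the covering tree, since several copies of one node would then transmit at once. We show that an exact comparison holds nevertheless.

### 1.1 Related Works

Shah and Zaman [3, 4] introduced rumor centrality and determined its detection probability on regular trees. Connected sets of suspects were studied in [5], and multiple independent observations in [1] and its journal version [2]. Confidence sets on regular trees were obtained in [6, 7]. Multiple observations have also been studied for adaptive diffusions on regular trees [8] and for sequential snapshots with heterogeneous rates [9]. Beyond trees, there are results for particular graph families and other processes, such as independent cascades on random graphs [10] and random walks on vertex-transitive graphs [11]. We know of no earlier lower bound that holds on all networks of a given maximum degree and matches the tree performance, even in the exponent.

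Several of our tools have precedents. Comparing experiments by simulation is due to Blackwell [12]. Adding ghost individuals to turn an epidemic into a branching process is standard; see [13]. Exchanging two consecutive events is the elementary move behind promotion of linear extensions [14]. Crane and Xu [15] exploit the equal likelihood of the growth histories of a given tree. What we add is an identity that survives cycles and unequal degrees (Proposition 1), together with its consequences.

### 1.2 Our Contributions

All networks below are connected and have maximum degree at most $\delta$, where $\delta\ge3$.

(1) For two adjacent suspects, a snapshot on any network is a randomized function of a snapshot of the same size on the $\delta$-regular tree. This gives the exact minimum error, over all networks and detectors, for a source that is uniform on a connected suspect set of given size.

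(2) We determine the best large-snapshot error exponent for adjacent suspects over all infinite networks. Every edge of every network other than the regular tree has a strictly worse exponent.

(3) For a uniform source in a finite $\delta$-regular network, the error computed in [1] cannot be reduced by more than a factor of three. For large snapshots, the smallest achievable error is $(1-o(1))(1-\phi_k(\delta))$, both as $k\to\infty$ with $\delta$ fixed and as $\delta\to\infty$ with $k$ fixed.

### 1.3 Organization

Section 2 sets up the model. Section 3 compares two adjacent suspects with their counterparts on the tree, and Section 4 states the resulting detection limits. Section 5 proves the theorems, and Section 6 concludes. The technical lemmas are proved in the appendix.

## 2. MODEL AND PRELIMINARIES

This section defines the spreading model and the error measures, and recalls what is known for regular trees. Table 1 collects the notation.

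**Table 1: Key Terms and Symbols**

| Symbol | Definition |
|---|---|
| $\delta,\ \alpha$ | degree bound $\delta\ge3$, and $\alpha=1/(\delta-2)$ |
| $T_\delta$ | infinite $\delta$-regular tree |
| $G_n,\ P_s^n$ | set of the first $n$ infected nodes, and its law under source $s$ |
| $L(s)$ | likelihood of $s$ given $k$ snapshots |
| $O_G(u,v),\ O_T$ | overlap of adjacent nodes in $G$, and in $T_\delta$ |
| $P_e(G,S)$ | least error for a source uniform on $S$ |
| $P_e^T$ | error of the union rumor center on $T_\delta$ |

### 2.1 Rumor Spreading Model

A *network* is a connected simple graph $G=(V,E)$, finite or infinite, with maximum degree at most $\delta$. In the susceptible-infectious (SI) model, edges transmit after independent exponential delays of rate one. Equivalently, each new infection crosses an edge chosen uniformly among those that leave the infected set.

A snapshot $G_n$ is the set of the first $n$ infected nodes. The detector knows $G$ and sees $k$ independent snapshots from one source, of prescribed sizes $n_1,\dots,n_k\ge2$. We always assume $|V|\ge\max_j n_j$.

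### 2.2 Detection Error

For data $\mathbf B=(B_1,\dots,B_k)$, let $L(s)=\prod_jP_s^{n_j}(B_j)$. If the source is uniform on a finite set $S$, then maximizing $L$ over $S$ is optimal, and the error is

$$P_e(G,S)=\frac1{|S|}\sum_{\mathbf B}\Big(\sum_{s\in S}L(s)-\max_{s\in S}L(s)\Big).\tag{1}$$

For finite $G$ we write $P_e(G)=P_e(G,V)$. The *overlap* of an edge $uv$ is

$$O_G(u,v)=\sum_{\mathbf B}\min\{L(u),L(v)\}=2P_e(G,\{u,v\}).$$

The step from $G_n$ to $G_{n+1}$ does not depend on the source. Hence these quantities are nondecreasing in each $n_j$.

### 2.3 Regular Trees

We use the following facts from [1, 3]. On $T_\delta$, the likelihood $L(s)$ is proportional to $\prod_jR(s,B_j)$, where the rumor centrality $R(s,B)$ counts the orders in which the tree $B$ can grow from $s$. It is positive exactly on the subtree $\bigcap_jB_j$.

Suppose that $L(u)>0$ and that $v$ is a neighbor of $u$. If $z_j$ nodes of $B_j$ lie on the $v$ side of the edge $uv$, then $L(v)/L(u)=\prod_jz_j/(n_j-z_j)$. In particular,

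$$L(v)L(w)<L(u)^2\qquad\text{for distinct neighbors }v,w\text{ of }u.\tag{2}$$

Let $O_T$ be the overlap of an edge of $T_\delta$. By [1, Lemma 3 and Theorem 4], the union rumor center with fair tie-breaking has error

$$P_e^T=\frac\delta2\,O_T,\qquad\text{and}\qquad \lim_{n_1,\dots,n_k\to\infty}P_e^T=1-\phi_k(\delta).\tag{3}$$

## 3. ADJACENT SUSPECTS

We first embed the spreading on an arbitrary network in a growing regular tree. We then derive the comparison from a symmetry of this embedding.

### 3.1 Padded Spreading

The padded process grows a tree of *particles*. Each particle has *slots*, and each slot is labeled by a node of $G$ or by a blank. Let $C_i$ be the infected set when there are $i$ particles.

Particle 1 represents the source $s$, so $C_1=\{s\}$. It has $\delta$ open slots, one labeled by each neighbor of $s$ and the rest blank. At step $i\ge2$, choose an open slot uniformly, close it, and attach particle $i$ to it.

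- If the label is an uninfected node $x$, then $C_i=C_{i-1}\cup\{x\}$. The new particle has $\delta-1$ open slots, one labeled by each uninfected neighbor of $x$ and the rest blank.
- Otherwise $C_i=C_{i-1}$, and the new particle has $\delta-1$ blank open slots.

After step $i$ there are $(\delta-2)i+2$ open slots. Those with uninfected labels correspond bijectively to the edges leaving $C_i$. Every slot is eventually used almost surely, because $\sum_i1/((\delta-2)i+2)=\infty$. Therefore, given any history up to step $i$, the subsequent distinct infected sets follow the SI model started from $C_i$. We take $G_n$ to be the first infected set of size $n$, which may appear after step $n$.

The tree of particles grows exactly as SI spreading on $T_\delta$, whatever $G$ is. Each slot of particle 1 starts a *branch*. For a neighbor $v$ of $s$, let $Z_{sv}$ count the particles among $2,\dots,n$ in the branch of the slot labeled $v$. Then

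$$\sum_{v\sim s}Z_{sv}\le n-1.\tag{4}$$

The numbers of open slots in the $\delta$ branches form a Pólya urn. As $n\to\infty$, the branch proportions converge almost surely to a Dirichlet$(\alpha,\dots,\alpha)$ vector.

**PROPOSITION 1.** *For every edge $uv$ of a network and every set $B$ of $n$ nodes,*

$$\mathbf E_u[Z_{uv};\,G_n=B]=\mathbf E_v[Z_{vu};\,G_n=B].\tag{5}$$

*Proof.* For $|C|\le n$, let $f(C)$ be the probability that SI spreading started from the set $C$ passes through $B$. For $i\le n$ we have $|C_i|\le n$. So the probability of $\{G_n=B\}$, given the history up to step $i$, is $f(C_i)$.

Start from $u$, and let $I_i$ indicate that particle $i$ lies in the branch of $v$. We claim that for $2\le i<n$,

$$\mathbf E_u[I_i\,f(C_{i+1})]=\mathbf E_u[I_{i+1}\,f(C_{i+1})].$$

Condition on the history up to step $i-1$. If particle $i+1$ is attached to particle $i$, then $I_i=I_{i+1}$. Otherwise the two particles use an ordered pair $(a,b)$ of distinct slots that were open after step $i-1$. The pairs $(a,b)$ and $(b,a)$ have the same probability. They give the same set $C_{i+1}$, namely $C_{i-1}$ together with the nonblank labels of $a$ and $b$. Passing from one pair to the other exchanges $I_i$ and $I_{i+1}$. This proves the claim.

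Thus $\mathbf E_u[I_i;G_n=B]$ is the same for $i=2,\dots,n$. For $i=2$ it equals $f(\{u,v\})/\delta$. The left side of (5) is therefore $(n-1)f(\{u,v\})/\delta$, which is symmetric in $u$ and $v$. ∎

**Remark:** If $a$ and $b$ carry the same label, the exchange can change who infects whom, and with it the later infection tree. The proof only needs the infected set to be unchanged.

### 3.2 Comparison Result

Fix an edge $uv$ and a size $n$. Put $X=Z_{uv}/n$ when the source is $u$, and $X=1-Z_{vu}/n$ when the source is $v$. Let

$$\mu(B,x)=\mathbf P_u(G_n=B,X=x)+\mathbf P_v(G_n=B,X=x).$$

Proposition 1 gives

$$\sum_xx\,\mu(B,x)=P_v^n(B),\qquad\sum_x(1-x)\,\mu(B,x)=P_u^n(B).\tag{6}$$

The marginal $\tau_n(x)=\sum_B\mu(B,x)$ depends only on $\delta$ and $n$. On $T_\delta$, the variable $X$ is visible: under either source it is the fraction of the snapshot on the $v$ side. On other networks it may be hidden.

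**THEOREM 1.** *Let $uv$ be an edge of a network $G$, let $\tilde u\tilde v$ be an edge of $T_\delta$, and let $2\le n\le|V|$. There is a Markov kernel from size-$n$ snapshots on $T_\delta$ to size-$n$ snapshots on $G$ that maps $P_{\tilde u}^n$ to $P_u^n$ and $P_{\tilde v}^n$ to $P_v^n$. Consequently, for all $k$ and all snapshot sizes,*

$$O_G(u,v)\ge O_T.\tag{7}$$

**Remark:** The tree thus dominates in Blackwell's order. It is at least as good for every prior on the two nodes, every loss function, and every rule for deciding when to stop collecting snapshots.

## 4. DETECTION LIMITS

This section gives the consequences for connected suspects, for the error exponent, and for finite regular networks. The proofs are in Section 5.

### 4.1 Connected Suspects

**THEOREM 2.** *Suppose the source is uniform on a finite set $S$ that induces a connected subgraph of a network $G$. Then, for all $k$ and all snapshot sizes,*

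$$P_e(G,S)\ge\frac2\delta\Big(1-\frac1{|S|}\Big)P_e^T.$$

*Equality holds for every finite connected $S$ in $T_\delta$.*

**Remark:** Other networks can also give equality. Take the star with $\delta$ leaves, $S=V$, and all $n_j=2$. Then $P_e^T=\delta^{1-k}$ and $P_e(G)=\delta^{1-k}/(\delta+1)$. This example shows that regularity cannot be dropped from Theorem 4(1) below.

### 4.2 Error Exponent

Define

$$\rho=\rho(\delta)=\frac{\Gamma(\alpha+\frac12)^2}{\Gamma(\alpha)\Gamma(\alpha+1)}<1.$$

For example, $\rho(3)=\pi/4$ and $\rho(4)=2/\pi$, and $\rho(\delta)\sim\pi/\delta$ as $\delta\to\infty$.

**THEOREM 3.** *Let $uv$ be an edge of an infinite network $G$, and let all snapshots have size $n$. Then the following limits exist and satisfy*

$$\lim_{n\to\infty}\ \lim_{k\to\infty}O_G(u,v)^{1/k}\ \ge\ \rho(\delta).$$

*Equality holds if and only if $G$ is isomorphic to $T_\delta$.*

**Remark:** The rate $\pi/4$ appears in [1, Theorem 4] in an upper bound for the error on the cubic tree. Theorem 3 shows that, for large snapshots, no detector on any infinite network of maximum degree three has a better rate at both ends of an edge.

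### 4.3 Finite Regular Networks

When every node of a regular network is a suspect, Theorem 2 is about a factor $\delta/2$ below $P_e^T$. The next theorem narrows this gap to a constant, and closes it for large $k$.

**THEOREM 4.** *Suppose the source is uniform on a finite $\delta$-regular network $G$. Then:*

*(1) For all $k$ and all snapshot sizes, $P_e(G)\ge P_e^T/3$.*

*(2) For every $n\ge3$ there is $k_0(\delta,n)$ such that, with $k\ge k_0$ snapshots of size $n$,*

$$P_e(G)\ge P_e^T.$$

*(3) There is a constant $A$, depending only on $\delta$, such that with any number $k$ of snapshots of any common size $n\ge3$,*

$$P_e(G)\ge\big(1-A\rho^{k/4}\big)P_e^T.$$

*(4) If $G$ has girth at least $2\max_jn_j$, then $P_e(G)=P_e^T$.*

To compare with $\phi_k(\delta)$, let all snapshots have size $n$ and define

$$P_e^*(\delta,k)=\lim_{n\to\infty}\ \inf_GP_e(G).$$

The infimum is over finite $\delta$-regular networks with at least $n$ nodes. By monotonicity the limit exists, and it is unchanged if unequal sizes all tend to infinity.

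**THEOREM 5.** *For all $\delta\ge3$ and $k\ge1$,*

$$\tfrac13\big(1-\phi_k(\delta)\big)\le P_e^*(\delta,k)\le1-\phi_k(\delta).$$

*Moreover:*

*(1) As $k\to\infty$ with $\delta$ fixed,*

$$P_e^*(\delta,k)\sim1-\phi_k(\delta)\sim\frac{\delta\,\rho^k}{\sqrt{\pi k\,\psi'(\alpha+\frac12)}},$$

*where $\psi'$ is the trigamma function.*

*(2) As $\delta\to\infty$ with $k$ fixed,*

$$P_e^*(\delta,k)\sim1-\phi_k(\delta)\sim c_k\,\delta^{1-k},\qquad c_k=\frac12\int_{(0,1)^k}\frac{dx}{\max\{\prod_jx_j,\prod_j(1-x_j)\}}.$$

**Remark:** Here $c_1=\ln2$ and $c_2=\pi^2/6$. The contrast found in [1] between one and two observations therefore persists after optimizing over finite regular networks. As the degree grows, the best detection probability with one large snapshot tends to $1-\ln2$. With two, the least error is asymptotic to $\pi^2/(6\delta)$.

## 5. PROOFS

### 5.1 Lemmas

Call a measure $\nu$ on $[0,1]$ *standard* if $\int x\,d\nu=\int(1-x)\,d\nu=1$. For such $\nu$, define

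$$O_k(\nu)=\int\min\Big\{\prod_{j=1}^kx_j,\prod_{j=1}^k(1-x_j)\Big\}\,d\nu^{\otimes k},\qquad r(\nu)=\inf_{0<\lambda<1}\int x^\lambda(1-x)^{1-\lambda}\,d\nu.$$

Chernoff's theorem [17], applied to the probability measures $x\,d\nu$ and $(1-x)\,d\nu$, states that

$$O_k(\nu)\le r(\nu)^k,\qquad\lim_{k\to\infty}O_k(\nu)^{1/k}=r(\nu).\tag{8}$$

For an edge $uv$ and a size $n$, put

$$p_{uv}(B)=\frac{P_v^n(B)}{P_u^n(B)+P_v^n(B)},\qquad D_{uv}=\int(X-p_{uv})^2\,d\mu.$$

By (6), $p_{uv}$ is the conditional mean of $X$ given the snapshot, under $\mu/2$. Let $\nu_{uv}$ be the image of $\mu$ under $p_{uv}$. It is standard. When all snapshots have size $n$,

$$O_G(u,v)=O_k(\nu_{uv}),\qquad O_T=O_k(\tau_n).$$

By the urn limit, $\tau_n$ converges weakly to the sum $\tau$ of the laws Beta$(\alpha,\alpha+1)$ and Beta$(\alpha+1,\alpha)$. This measure has density

$$b_\alpha\,x^{\alpha-1}(1-x)^{\alpha-1},\qquad b_\alpha=\frac{\Gamma(2\alpha+1)}{\Gamma(\alpha)\Gamma(\alpha+1)}.\tag{9}$$

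Both $\tau_n$ and $\tau$ are symmetric about $1/2$. By convexity in $\lambda$, the infimum defining $r$ is attained for them at $\lambda=1/2$. Hence $r(\tau_n)\to r(\tau)=\rho$. Each $O_k$ is weakly continuous, so monotonicity in $n$ and (3) give

$$O_k(\tau_n)\le O_k(\tau)=\tfrac2\delta\big(1-\phi_k(\delta)\big)\le\rho^k.\tag{10}$$

**LEMMA 1.** *If $\nu$ is standard and $O_l(\nu)\ge\gamma^l$ for some $l\ge1$ and $\gamma>0$, then $O_k(\nu)\ge\gamma^{k+l}$ for all $k$.*

**LEMMA 2.** *Let $\sigma$ be $\tau$, or $\tau_n$ with $n\ge3$. Suppose a measure on pairs $(p,X)\in[0,1]^2$ has marginals $\nu$ and $\sigma$, and that the conditional mean of $X$ given $p$ is $p$. If $X\ne p$ on a set of positive measure, then $r(\nu)>r(\sigma)$.*

**LEMMA 3.** *For every $\eta>0$ there are $n_0$, $c>0$ and $\gamma>\rho$, depending only on $\delta$ and $\eta$, with the following property. If $n\ge n_0$ and an edge of a network has $D_{uv}\ge\eta$, then $O_k(\nu_{uv})\ge c\gamma^k$ for all $k$.*

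**LEMMA 4.** *There are $\eta>0$ and $n_0$, depending only on $\delta$, with the following property. Let $v,w$ be distinct neighbors of $u$, let all snapshots have size $n\ge n_0$, and suppose $D_{uv},D_{uw}\le\eta$. Then, for all $k$,*

$$\mathbf P_u\big(L(v)\ge L(u)\text{ and }L(w)\ge L(u)\big)\le\rho^{3k/2}.$$

**LEMMA 5.** *Let $G$ be a finite $\delta$-regular network and let $\theta\ge0$. Suppose some edges are marked so that:*

*(a) every marked edge has overlap at least $2\delta^2O_T$;*

*(b) if $u$ meets no marked edge and $v,w$ are distinct neighbors of $u$, then $\mathbf P_u(L(v)\ge L(u)\text{ and }L(w)\ge L(u))\le\theta$.*

*Then $P_e(G)\ge(1-\delta\theta/O_T)P_e^T$.*

### 5.2 Theorem 1

Given a snapshot on $T_\delta$, compute the fraction $x$ of its nodes on the $\tilde v$ side. Output $B$ with probability $\mu(B,x)/\tau_n(x)$, where $\mu$ is the measure of the edge $uv$ of $G$.

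Apply (6) on $T_\delta$ and sum over the snapshots with a given fraction $x$. This shows that $x$ has probability $x\,\tau_n(x)$ under $\tilde v$, and $(1-x)\tau_n(x)$ under $\tilde u$. Under $\tilde v$, the output is therefore $B$ with probability

$$\sum_xx\,\tau_n(x)\,\frac{\mu(B,x)}{\tau_n(x)}=P_v^n(B),$$

by (6) on $G$. The computation under $\tilde u$ is the same.

Applying the kernels independently to the $k$ snapshots turns any test between $u$ and $v$ into a test between $\tilde u$ and $\tilde v$ with the same errors. This proves (7). ∎

### 5.3 Theorem 2

We use a spanning tree, as in Hunter's bound for a union of events [16]. Fix a spanning tree $H$ of the subgraph induced by $S$. Given the data, root $H$ at a maximizer of $L$ over $S$, and pair every other node with the edge to its parent. This gives

$$\sum_{s\in S}L(s)-\max_{s\in S}L(s)\ge\sum_{uv\in E(H)}\min\{L(u),L(v)\}.\tag{11}$$

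Summing over the data and using (7), we get $|S|\,P_e(G,S)\ge(|S|-1)O_T$. The bound follows from (3).

On $T_\delta$, the support of $L$ is connected and (2) holds on it. So $L$ is nonincreasing along every path of $H$ that leaves the root, and (11) is an equality. ∎

### 5.4 Theorem 3

By (8), the inner limit is $r(\nu_{uv})$. It is nondecreasing in $n$. By (7) it is at least $r(\tau_n)$, with equality on $T_\delta$, and $r(\tau_n)\to\rho$. It remains to prove strict inequality when $G$ is not $T_\delta$. By Lemma 3, it suffices to show that $\liminf_nD_{uv}>0$.

Run the padded process from $u$ forever. Let $X_n=Z_{uv}/n$, and let $X_\infty$ be its almost sure limit. Let $\mathcal F$ be generated by the order in which the nodes of $G$ are infected. Every $G_n$ is $\mathcal F$-measurable, so

$$D_{uv}\ge\mathbf E_u\big(X_n-\mathbf E_u[X_n\mid\mathcal F]\big)^2\longrightarrow\mathbf E_u\big(X_\infty-\mathbf E_u[X_\infty\mid\mathcal F]\big)^2.$$

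We must show that $X_\infty$ is not almost surely equal to an $\mathcal F$-measurable variable.

The network contains a cycle or a node of degree less than $\delta$. Choose a finite connected set $C$ containing $u$ and that cycle or node. Fewer than $(\delta-2)|C|+2$ edges leave $C$. Let $h$ be a padded history that infects exactly $C$ using $|C|$ particles. After $h$, some open slot has a blank or already infected label. Let $h'$ extend $h$ by using that slot.

Both histories have positive probability, and the entire infection order has the same conditional law given either one. If $X_\infty$ were $\mathcal F$-measurable, we would have $\mathbf E_u[X_\infty\mid h]=\mathbf E_u[X_\infty\mid h']$.

By the urn martingale, each of these expectations is the current fraction of open slots in the branch of $v$. That fraction lies strictly between zero and one. The step from $h$ to $h'$ adds a net $\delta-2>0$ slots, either all inside this branch or all outside it. So the fraction changes, a contradiction. ∎

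### 5.5 Theorem 4

**a. Theorem 4(1)**

Fix the data $\mathbf B$. For an edge $uv$, let $\mu_j$ be its measure at size $n_j$, and put

$$o_{uv}=\sum_{x_1,\dots,x_k}\min\Big\{\prod_jx_j,\prod_j(1-x_j)\Big\}\prod_j\mu_j(B_j,x_j).$$

This is symmetric in $u$ and $v$. Its sum over $\mathbf B$ depends only on the marginals $\tau_{n_j}$, so it can be evaluated on $T_\delta$. Together with (6), this gives

$$\sum_{\mathbf B}o_{uv}=O_T,\qquad o_{uv}\le\min\{L(u),L(v)\}.\tag{12}$$

We need a second bound, which can be summed over the neighbors of a node. Let

$$a_{uv}=\mathbf E_u[Z_{uv}/n_1;\,G_{n_1}=B_1].$$

Then $a_{uv}=a_{vu}$ by Proposition 1, and $\sum_{v\sim u}a_{uv}\le P_u^{n_1}(B_1)$ by (4). Bound $X(1-X)$ by $X$ under source $u$, and by $1-X$ under source $v$. This gives

$$\sum_xx(1-x)\,\mu_1(B_1,x)\le2a_{uv}.$$

A minimum of two numbers is at most any convex combination of them. With weights $1-x_1$ and $x_1$, we obtain

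$$\min\Big\{\prod_jx_j,\prod_j(1-x_j)\Big\}\le x_1(1-x_1)\Big(\prod_{j\ge2}x_j+\prod_{j\ge2}(1-x_j)\Big).$$

Write $L'(s)=\prod_{j\ge2}P_s^{n_j}(B_j)$. By (6),

$$o_{uv}\le2a_{uv}\big(L'(u)+L'(v)\big).\tag{13}$$

Let $\hat s$ maximize $L$. By (12), the edges containing $\hat s$ have total $o$-weight at most $\sum_{u\ne\hat s}L(u)$. By (13), the other edges have total weight at most

$$2\sum_{u\ne\hat s}L'(u)\sum_{v\sim u}a_{uv}\le2\sum_{u\ne\hat s}L(u).$$

Add these two bounds and sum over $\mathbf B$. By (1) and (12), $|E|\,O_T\le3|V|\,P_e(G)$. Since $|E|=\delta|V|/2$, this is the claim.

**b. Theorem 4(2)**

Mark the edges with $D_{uv}>0$. The measure $\nu_{uv}$ is determined by the ball of radius $n$ around $u$, with $v$ distinguished. So only finitely many such measures occur for given $\delta$ and $n$. For each marked edge, Lemma 2 gives $r(\nu_{uv})>r(\tau_n)$. By (8), condition (a) of Lemma 5 holds for all $k\ge k_0(\delta,n)$.

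Suppose $u$ meets no marked edge. Under source $u$, we then have $p_{uv}(G_n)=Z_{uv}/n$ almost surely, for every neighbor $v$. By (4), $p_{uv}+p_{uw}<1$ for distinct neighbors $v,w$. This is equivalent to

$$P_v^n(G_n)\,P_w^n(G_n)<P_u^n(G_n)^2.$$

Hence $L(v)L(w)<L(u)^2$ almost surely, and condition (b) holds with $\theta=0$. Lemma 5 finishes the proof.

**c. Theorem 4(3)**

Take $\eta$ from Lemma 4, and mark the edges with $D_{uv}>\eta$. By (8), there is $l$ with $O_l(\tau)>\rho^{5l/4}$. Choose $n_0$ so large that Lemmas 3 and 4 apply and $O_l(\tau_n)\ge\rho^{5l/4}$ for all $n\ge n_0$. These choices depend only on $\delta$.

Let $n\ge n_0$. Marked edges have overlap at least $c\gamma^k$ with $\gamma>\rho$, whereas $O_T\le\rho^k$ by (10). So condition (a) of Lemma 5 holds for $k\ge k_1(\delta)$. Condition (b) holds with $\theta=\rho^{3k/2}$. Lemma 1 gives $O_T\ge\rho^{5(k+l)/4}$. Therefore, for $k\ge k_1(\delta)$,

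$$P_e(G)\ge\big(1-\delta\rho^{-5l/4}\rho^{k/4}\big)P_e^T.$$

For the finitely many sizes $3\le n<n_0$, part (2) applies once $k$ exceeds a constant depending on $\delta$. Finally, enlarge $A$ so that $A\rho^{k/4}\ge1$ for the finitely many values of $k$ not yet covered.

**d. Theorem 4(4)**

Let $n=\max_jn_j$. Every ball of radius $n-1$ induces a tree, and all $k$ spreadings stay in the ball around the source. They have the same law as on $T_\delta$. The likelihood is again proportional to $\prod_jR(s,B_j)$. So the union rumor center is optimal and has error $P_e^T$. ∎

### 5.6 Theorem 5

Finite $\delta$-regular graphs of arbitrarily large girth exist [18]. The first assertion thus follows from (3) and Theorem 4(1) and (4).

**a. Theorem 5(1)**

Letting $n\to\infty$ in Theorem 4(3) gives $P_e^*\sim1-\phi_k(\delta)$. Evaluating the latter is routine. Since $\min\{a,b\}=\sqrt{ab}\,e^{-|\ln(a/b)|/2}$, (9) gives

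$$O_k(\tau)=\rho^k\,\mathbf E\,e^{-|W_k|/2},\qquad W_k=\sum_{j=1}^k\ln\frac{Y_j}{1-Y_j},$$

where the $Y_j$ are independent Beta$(\alpha+\frac12,\alpha+\frac12)$ variables.

The summands have mean zero, variance $2\psi'(\alpha+\frac12)$ and a bounded density. By the local limit theorem for densities [19, Chapter VII], the density of $W_k/\sqrt k$ converges uniformly to the centered normal density with this variance. As $\int_{\mathbb R}e^{-|t|/2}dt=4$, we obtain

$$\mathbf E\,e^{-|W_k|/2}\sim\frac2{\sqrt{\pi k\,\psi'(\alpha+\frac12)}}.$$

Now apply (10).

**b. Theorem 5(2)**

Fix $m\ge2$ and let $\delta>km$. We first show that, with all snapshots of size $m$, every finite $\delta$-regular network satisfies

$$P_e(G)\ge(1-km/\delta)^{km}\,P_e^T.\tag{14}$$

Reveal the undirected infection trees $H_1,\dots,H_k$ to the detector. This cannot increase the least error. At most $(\delta-2)i+2$ edges leave a connected set of $i$ nodes. So every possible sequence of $m-1$ infecting edges has probability at least

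$$q=\prod_{i=1}^{m-1}\frac1{(\delta-2)i+2},$$

which is its probability on $T_\delta$. The likelihood of $s$ is thus at least $q^k\prod_jR(s,H_j)$.

The expression $\sum L-\max L$ is nonnegative and nondecreasing in each likelihood. Keeping only the tuples whose union is a tree, we get

$$|V|\,P_e(G)\ge\sum_s\ \sum_{H_1,\dots,H_k\ni s}q^k\prod_jR(s,H_j)\cdot\kappa(s;H_1,\dots,H_k).$$

Here $\kappa$ is the probability that the union rumor center, with fair tie-breaking, misses $s$.

The summand depends only on the isomorphism type of $(s;H_1,\dots,H_k)$. A type with $M\le km$ nodes has at most $\delta^{M-1}$ embeddings in $T_\delta$ with a given root. Embedding one node at a time shows that it has at least $(\delta-km)^{M-1}$ embeddings in $G$ with a given root, as a subgraph that need not be induced. In both graphs, the number of tuples of this type is the number of embeddings divided by the number of automorphisms of the type. On $T_\delta$ the inner sum equals $P_e^T$. This proves (14).

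By monotonicity in the snapshot size,

$$(1-km/\delta)^{km}\,\frac\delta2\,O_k(\tau_m)\le P_e^*(\delta,k)\le\frac\delta2\,O_k(\tau).\tag{15}$$

Let $F(x)=1/\max\{\prod_jx_j,\prod_j(1-x_j)\}$. It is continuous on $(0,1)^k$. It is integrable, being at most $\prod_j(x_j(1-x_j))^{-1/2}$.

Let $\delta\to\infty$, so that $\alpha\to0$ and $b_\alpha\sim\alpha$. The density (9) is at most $b_\alpha/(x(1-x))$. Hence

$$\limsup_{\delta\to\infty}\alpha^{-k}O_k(\tau)\le\int F=2c_k.$$

For $1\le z\le m-1$, the urn formula gives, in terms of rising factorials,

$$\Big(1-\frac zm\Big)\tau_m\Big(\frac zm\Big)=\mathbf P_u(Z_{uv}=z)=\binom{m-1}z\frac{(\alpha)_z(\alpha+1)_{m-1-z}}{(2\alpha+1)_{m-1}}\sim\frac\alpha z.$$

Therefore $\alpha^{-k}O_k(\tau_m)$ converges to $m^{-k}\sum_xF(x)$, where $x$ ranges over $\{1/m,\dots,(m-1)/m\}^k$. By Fatou's lemma, these Riemann sums have lower limit at least $2c_k$ as $m\to\infty$. Substituting in (15) and using $\alpha\sim1/\delta$ proves the claim. ∎

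## 6. CONCLUSION

We compared SI source detection on an arbitrary network of maximum degree at most $\delta$ with detection on the $\delta$-regular tree. For adjacent suspects, and for a uniform source on a connected suspect set of given size, the tree is exactly optimal. For a uniform source in a finite $\delta$-regular network, the error found in [1] is optimal up to a factor of three. For large snapshots it is asymptotically optimal when either the number of observations or the degree grows with the other fixed.

We have not proved that $P_e(G)\ge P_e^T$ for every finite regular network and every $k$, and we know of no counterexample. The kernel in Theorem 1 depends on the edge. A single kernel serving all sources at once would settle the question.

## APPENDIX

### Proof of Lemma 1

For nonnegative numbers, $\min\{aa',bb'\}\ge\min\{a,b\}\min\{a',b'\}$. Hence $O_{k+l}\ge O_kO_l$. Also $\int\min\{ax,b(1-x)\}\,d\nu\le\min\{a,b\}$, so $O_{k+1}\le O_k\le1$. It follows that $\gamma\le1$ and

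$$O_k\ge O_{l\lceil k/l\rceil}\ge\gamma^{l\lceil k/l\rceil}\ge\gamma^{k+l}.\qquad∎$$

### Proof of Lemma 2

Write $h_\nu(\lambda)=\int x^\lambda(1-x)^{1-\lambda}\,d\nu$. For $0<\lambda<1$ the integrand is strictly concave on $[0,1]$. By Jensen's inequality,

$$h_\nu(\lambda)>h_\sigma(\lambda)\ge r(\sigma).$$

By continuity, the minimum of $h_\nu$ on $[1/4,3/4]$ exceeds $r(\sigma)$.

The measure $\sigma$ gives positive mass to $(0,1)\setminus\{1/2\}$; this is where $n\ge3$ is used. So $h_\sigma$ is strictly convex, and it is symmetric about $1/2$. For $\lambda$ outside $[1/4,3/4]$, we therefore have $h_\nu(\lambda)\ge h_\sigma(1/4)>r(\sigma)$. ∎

### Proof of Lemma 3

Suppose the lemma fails for some $\eta$. Then there are sizes $n_i\to\infty$, edges with $D\ge\eta$ and measures $\nu_i$, and integers $k_i$ such that

$$O_{k_i}(\nu_i)<\frac1i\Big(\rho+\frac1i\Big)^{k_i}.\tag{16}$$

The joint measures of $(p,X)$ have mass two on the compact square $[0,1]^2$. Pass to a weakly convergent subsequence. The limit has second marginal $\tau$ and satisfies $\int(X-p)^2\ge\eta$. It also satisfies $\int(X-p)g(p)=0$ for every continuous $g$, so the conditional mean of $X$ given $p$ is $p$.

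By Lemma 2, its first marginal $\nu$ has $r(\nu)>\rho$. Choose $\gamma$ with $\rho<\gamma<r(\nu)$. By (8), $O_l(\nu)>\gamma^l$ for some $l$. By weak continuity the same holds for $\nu_i$ when $i$ is large. Lemma 1 then gives $O_{k_i}(\nu_i)\ge\gamma^{k_i+l}$, which contradicts (16) for large $i$. ∎

### Proof of Lemma 4

For one snapshot from source $u$, let

$$\ell_v=\frac{P_v^n(G_n)}{P_u^n(G_n)}=\frac{p_{uv}}{1-p_{uv}},$$

and define $\ell_w$ likewise. By Markov's inequality and independence, the probability in the lemma is at most $(\mathbf E_u\sqrt{\ell_v\ell_w})^k$. Since $\rho^2<\rho^{3/2}$, it suffices to show that

$$\limsup\mathbf E_u\sqrt{\ell_v\ell_w}\le\rho^2$$

along every sequence of instances with $n\to\infty$ and $D_{uv},D_{uw}\to0$.

We have $\mathbf E_u(p_{uv}-Z_{uv}/n)^2\le D_{uv}$, and likewise for $w$. So $(p_{uv},p_{uw})$ converges in law to two coordinates $(Y_1,Y_2)$ of a Dirichlet$(\alpha,\dots,\alpha)$ vector. Thus $(\ell_v,\ell_w)$ converges in law to $(\Lambda_1,\Lambda_2)$, where $\Lambda_i=Y_i/(1-Y_i)$. Each $Y_i$ is Beta$(\alpha,\alpha+1)$, which gives $\mathbf E\Lambda_i=1$ and $\mathbf E\sqrt{\Lambda_i}=\rho$.

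As a likelihood ratio, $\ell_v$ satisfies $\mathbf E_u\ell_v\le1$. Fatou's lemma then gives $\mathbf E_u\ell_v\to1$. Nonnegative variables that converge in law, with means converging to the finite mean of the limit, are uniformly integrable. This applies to $\ell_v$ and $\ell_w$. Hence $\sqrt{\ell_v\ell_w}\le(\ell_v+\ell_w)/2$ is uniformly integrable too, and

$$\mathbf E_u\sqrt{\ell_v\ell_w}\to\mathbf E\sqrt{\Lambda_1\Lambda_2}.$$

Finally, $Y_2=(1-Y_1)U$ with $U$ independent of $Y_1$. So $\mathbf E[\sqrt{\Lambda_2}\mid Y_1]$ decreases in $Y_1$, whereas $\sqrt{\Lambda_1}$ increases. Their covariance is nonpositive, and $\mathbf E\sqrt{\Lambda_1\Lambda_2}\le\rho^2$. ∎

### Proof of Lemma 5

Rank the nodes by likelihood, breaking ties by a fixed order, and use the detector that outputs the top node. Let $\varepsilon_u$ be its error under source $u$, so that $|V|P_e(G)=\sum_u\varepsilon_u$. Let $A_{uv}$ be the event that $v$ ranks above $u$. Then

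$$\varepsilon_u\ge\mathbf P_u\Big(\bigcup_{v\sim u}A_{uv}\Big),\qquad\mathbf P_u(A_{uv})+\mathbf P_v(A_{vu})=O_G(u,v).$$

Suppose there are $M$ marked edges, and let $U$ be the set of their endpoints. At most $2\delta M$ edges meet $U$.

For $u\in U$, use $\varepsilon_u\ge\delta^{-1}\sum_{v\sim u}\mathbf P_u(A_{uv})$. By condition (a),

$$\sum_{u\in U}\varepsilon_u\ge2\delta M\,O_T.$$

For $u\notin U$, Bonferroni's inequality and condition (b) give $\varepsilon_u\ge\sum_{v\sim u}\mathbf P_u(A_{uv})-\delta^2\theta/2$. Keep only the edges with both ends outside $U$, and apply (7):

$$\sum_{u\notin U}\varepsilon_u\ge(|E|-2\delta M)\,O_T-|V|\,\delta^2\theta/2.$$

Adding the two bounds gives

$$P_e(G)\ge\frac\delta2\,(O_T-\delta\theta)=\Big(1-\frac{\delta\theta}{O_T}\Big)P_e^T.\qquad∎$$
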